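\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PG}{\mathbb{P}}
\newcommand{\EG}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\rmse}{\operatorname{rmse}}
\newcommand{\rhomax}{\rho_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\wass}{d_{\mathcal{W}}}
\newcommand{\bfar}{b^{\mathrm{far}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A phase transition for asymptotic normality in randomized experiments under dissipating interference}
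\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly peer effects must dissipate over a sparse network for the difference-in-means estimator to be asymptotically normal in a Bernoulli experiment. Our main example is the response model simulated by Chin (2018), in which the treated proportion at each distance $r$ enters the outcome with weight $\gamma^r$. On an Erd\H{o}s--R\'enyi network of fixed mean degree $\lambda>1$, with no limit on the range of the effects, the estimator is asymptotically normal if and only if $\gamma$ is below an explicit value $\gamma_c(\lambda)<1$. Above this value the error is polynomially larger than $n^{-1/2}$ and the coverage of the usual confidence interval tends to zero. The failure is caused by units on the periphery of the network. We find the exact order of the error for every range, which reveals a further phase with Gaussian limits at slow rates. For nonlinear responses obeying the same bounds on pairwise effects, root-$n$ normality holds below $\gamma_c$, and no estimator is uniformly root-$n$ consistent above it. Over all networks of maximal degree $\Delta\ge3$, the threshold for this class is $(\Delta-1)^{-1/2}$, or $(\Delta-1)^{-1/4}$ if effects are normalized by the sizes of balls.
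\end{abstract}

\section{Introduction}

The classical analysis of a randomized experiment supposes that each response depends on the unit's own treatment alone \citep{cox}. When the units belong to a social network this is hard to defend, and one would like to know how much of the analysis survives. \citet{savje} show that the usual estimators stay consistent for an expected average treatment effect under limited but unknown interference. \citet{chin} asks when they are also asymptotically Gaussian. His condition of \emph{approximate local interference} lets every unit affect every other, as long as each unit has $o(n^{1/3})$ strong connections and its remaining effects add up to $o(1)$. The motivation is that peer effects fade with distance, in which case a sparse social network should be all that is needed.

To examine this idea, Chin simulates a model in which the treated proportion at distance $r$ has weight $\gamma^r$, for $r$ up to a range $\rhomax$. The results are mixed. When $\gamma$ and $\rhomax$ are both large, normality is clearly rejected on three of five Facebook networks, but not on the other two. The paper notes this sensitivity to the network without identifying its cause. It also asks what happens when the average effect fluctuates on a scale larger than $n^{-1/2}$.

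The available limit theory gives sufficient conditions. Dependency graph theorems \citep{janson,ross,janisch} require most pairs of outcomes to be exactly independent. \citet{leung}, building on \citet{kms}, allows effects of unlimited range if they decay fast enough relative to the growth of neighborhoods. Chin's model satisfies Leung's approximate neighborhood interference assumption at the geometric rate $\gamma^r$. However, if balls grow like $\lambda^r$ and the variance has order $1/n$, inserting this rate in Leung's Assumption~6 leads to the requirement $\gamma<\lambda^{-12}$. \citet{liwager} and \citet{parkwager} obtain central limit theorems on much denser networks when responses depend on the treated proportion among immediate neighbors. \citet{lilunde} treat spatial autoregressions on sparse graphons, and point to hubs as the obstacle to a Gaussian limit. The minimax theory of \citet{kandiros} concerns interference between neighbors. We know of no earlier result that locates the decay rate at which normality is lost on a sparse random network.

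This paper makes two contributions. First, we determine the phase diagram of Chin's model in both parameters on the Erd\H{o}s--R\'enyi network of fixed mean degree $\lambda>1$. Let $\mu<1$ solve $\mu e^{-\mu}=\lambda e^{-\lambda}$, and put
\begin{equation}\label{eq:gc}
\gamma_c=\exp\left\{-\frac12\left(\frac1{\log\lambda}+\frac1{\log(1/\mu)}\right)^{-1}\right\}\in(\lambda^{-1/2},1).
\end{equation}
With unlimited range, the estimator is asymptotically normal exactly when $\gamma<\gamma_c$. Approximate local interference already fails when $\gamma>\gamma_c^2$. So there is room to weaken that condition, but it cannot be replaced by sparsity and geometric dissipation. The counterexample is a typical network, with all degrees below $\log n$, and its spillovers are linear, positive, and have the same coefficients for all units.

Second, we show that the transition is not a defect of one estimator or one functional form. The same $\gamma_c$ governs normality and the minimax rate over all responses whose pairwise effects are no larger than in Chin's model. We also find the threshold for this class over all networks of a given maximal degree. Normalizing by balls in place of shells removes the transition on the random network, but in the worst case it only moves it.

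The mechanism is as follows. Seen from a typical unit, the shells at successive distances first grow by a factor $\lambda$ per step. After the bulk of the network has been passed, they shrink by a factor $\mu$ per step. The last shells contain very few units, so the treated proportion in them does not average out. These units lie deep in the tallest trees hanging from the core of the network, and they are shared by the last shells of many starting points. Their treatments therefore act as common shocks to the population.

The role of such remote units is familiar from work on the diameter of sparse random graphs \citep{fernholz,riordan}. We use the structure theorem of \citet{dlp} and the theorem on typical distances of \citet{esker}. The additional work is to control the reciprocals of the shell sizes, up to constant factors in the shrinking phase. Shell sizes form a Reed--Frost epidemic chain \citep{barbour}, and our estimate for the growing phase is an analogue of harmonic moment bounds for branching processes \citep{ney}. The reduction of normality to a comparison of two norms of an influence vector is classical, and was used for production networks by \citet{acemoglu}.

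Section~\ref{sec:setup} gives the notation. Section~\ref{sec:er} presents the phase transition, and Section~\ref{sec:general} treats nonlinear responses and other networks. Section~\ref{sec:var} concerns confidence intervals, Section~\ref{sec:num} returns to Chin's simulations, and Section~\ref{sec:disc} lists open questions. All proofs are in the appendix. They do not use the theorems of \citet{chin}.

\section{Setup}\label{sec:setup}

The units $[n]=\{1,\dots,n\}$ are the vertices of an undirected network $G$. Unit $i$ has a fixed potential outcome $Y_i(\mathbf w)$ for each $\mathbf w\in\{0,1\}^n$. Given the treatment vector $\mathbf W$, we observe $Y_i=Y_i(\mathbf W)$. Write $Y_i^{(w)}=Y_i(w,\mathbf W_{-i})$ for the outcome with the unit's own treatment set to $w$. The expected average treatment effect and the difference-in-means estimator are
\[
\tau=\frac1n\sum_{i=1}^n\E[Y_i^{(1)}-Y_i^{(0)}],\qquad
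\hat\tau=\frac1{N_1}\sum_{i=1}^nW_iY_i-\frac1{N_0}\sum_{i=1}^n(1-W_i)Y_i,
\]
where $N_1=\sum_iW_i$ and $N_0=n-N_1$. We set $\hat\tau=0$ if an arm is empty. Two regularity conditions are in force throughout.

\begin{assumption}[Bernoulli design]\label{a:design}
The $W_i$ are independent Bernoulli$(\pi)$ variables, with $\pi\in(0,1)$ fixed.
\end{assumption}

\begin{assumption}[Fourth moments]\label{a:mom}
The numbers $M_i=\max_{\mathbf w}|Y_i(\mathbf w)|$ satisfy $n^{-1}\sum_iM_i^4\le M$ for a fixed $M\ge1$.
\end{assumption}

Let $d(i,j)$ be the distance in $G$. The \emph{shell} $S_i(r)$ and the \emph{ball} $B_i(r)$ consist of the units at distance exactly $r$ and at most $r$ from $i$. Let $Z_{r,i}$ be the treated proportion of $S_i(r)$, or zero if the shell is empty.

\begin{definition}[{\citealp[Section 6]{chin}}]
The \emph{shell model} with decay rate $\gamma\in(0,1)$ and range $\rhomax\in\{1,2,\dots,\infty\}$ is
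\[
Y_i^{(w)}=\alpha_i^{(w)}+(1+w)\sum_{r=1}^{\rhomax}\gamma^rZ_{r,i},\qquad w=0,1.
\]
\end{definition}

The rate $\gamma$ is fixed, while $\rhomax$ may be any deterministic function of $n$. The intercepts are arbitrary subject to Assumption~\ref{a:mom}, and may depend on $G$. Define the \emph{shell weights} and the \emph{influence vector} by
\begin{equation}\label{eq:A}
A_{ij}=\frac{\gamma^{d(i,j)}}{|S_i(d(i,j))|},\qquad b_j=\sum_{i=1}^nA_{ij},
\end{equation}
with $A_{ij}=0$ if $i=j$, if $i$ and $j$ are not connected, or if $d(i,j)>\rhomax$. Every row of $A$ sums to at most $\gamma/(1-\gamma)$, so each unit receives a bounded amount of interference. The amount $b_j$ that a unit sends can be much larger. We write $\|\cdot\|$ for the Euclidean norm and put
\[
\Sigma=\sqrt n+\|b\|.
\]

Inference is design based: $\P$, $\E$ and $\var$ refer to the treatments, with the network held fixed. We measure the size of the error and its distance from every Gaussian law by
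\[
\rmse=\big(\E[(\hat\tau-\tau)^2]\big)^{1/2},\qquad
\cK_n=\inf_{a\in\mathbb R,\ s>0}\ \sup_x\big|\P(\hat\tau\le a+sx)-\Phi(x)\big|.
\]
When the network is random, the symbols $\PG$, $\EG$, $O_p$, $o_p$ and the phrase ``with high probability'' refer to the draw of the network. We write $X_n\asymp_px_n$ if $X_n/x_n$ and $x_n/X_n$ are both $O_p(1)$. Positive constants $c$ and $C$ depend only on the fixed parameters and may change between lines.

\section{A phase transition on sparse random networks}\label{sec:er}

In the shell model, both the rate and the shape of the error can be read from $b$.

\begin{lemma}\label{lem:crit}
Consider the shell model on a sequence of fixed networks with $n\to\infty$, in which at least $cn$ units have degree between $1$ and $1/c$. Then $n\rmse\asymp\Sigma$. If $\|b\|_\infty/\Sigma\to0$, then $(\hat\tau-\tau)/\rmse\Rightarrow N(0,1)$. If $\liminf\|b\|_\infty/\Sigma>0$, then $\liminf\cK_n>0$.
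\end{lemma}

Now let $G\sim\cG(n,\lambda/n)$, so that each edge is present independently with probability $\lambda/n$, where $\lambda>1$ is fixed. With $\mu$ as in \eqref{eq:gc}, define
\[
q=\frac\mu\lambda,\qquad t=\frac{\log n}{\log\lambda},\qquad R=t+\frac{\log n}{\log(1/\mu)}.
\]
Here $t$ is the typical distance between units and $R$ is the distance from a typical unit to the periphery. Note that $n\mu^{R-t}=1$, that $\gamma_c^R=n^{-1/2}$, and that $\gamma_c>\sqrt\mu$.

Let $\cC$ be the largest component. Its \emph{core} $\cC_2$ is its largest subgraph with all degrees at least two. The component is obtained from the core by attaching a rooted \emph{pendant tree}, possibly trivial, at each core vertex. With high probability $G$ has maximal degree at most $\log n$ and at least $cn$ vertices of degree one. We also need three published results.

\begin{lemma}\label{lem:known}
For fixed $\lambda>1$, the following hold.
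\begin{enumerate}[(a)]
\item \citep{pittel} $|\cC|=(1-q)n+O_p(\sqrt n)$.
\item \citep[Corollary 1.2 of the extended version]{esker} If $h\to\infty$, then $\PG(h<|d(1,2)-t|<\infty)\to0$.
\item \citep[Theorem 1]{dlp} There is a random multigraph with all degrees at least two, and with at least $cn$ vertices with high probability, for which the following is true. Attach an independent Poisson$(\mu)$ Galton--Watson tree to each of its vertices. Then any graph property that holds with high probability for the result also holds with high probability for $\cC$.
\end{enumerate}
\end{lemma}

To cover all ranges at once, put
\[
\rho=\min(\rhomax,R),\qquad m=\mu^{\rho-R},\qquad \delta_n=n^{-1/2}+\gamma^\rho m^{-1/2}.
\]
When $\rho>t$, one should think of $m$ as the size of the outermost shell that is within range. Let $\bfar$ be the vector of column sums of $A$ over pairs at distance greater than $k_n=\lceil\log\log n\rceil$. Our main estimate is the following.

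\begin{proposition}\label{prop:main}
Let $G\sim\cG(n,\lambda/n)$ with $\lambda>1$ fixed.
\begin{enumerate}[(a)]
\item We have $\|b\|=O_p(n\delta_n)$, and
\[
\|\bfar\|=O_p(n\gamma^\rho m^{-1/2})+o_p(\sqrt n),\qquad
\|b\|_\infty=O_p(n\gamma^\rho m^{-1})+o_p(\sqrt n).
\]
\item Suppose that $\rho-t\to\infty$. Let $h\to\infty$ be integers with $h\le(\rho-t)/6$. With high probability there are at least $hm$ units $j$, each of which satisfies $A_{ij}\ge e^{-Ch}\gamma^\rho/m$ for at least $e^{-Ch}n$ units $i$.
\end{enumerate}
\end{proposition}

Since $h$ may grow arbitrarily slowly, part (b) shows that the terms involving $m$ in part (a) have the right order, with no logarithmic loss. This precision is needed, because normality depends on whether one unit carries a fixed share of the variance.

\begin{theorem}\label{thm:main}
Consider the shell model on $G\sim\cG(n,\lambda/n)$, with $\lambda>1$ and $\gamma\in(0,1)$ fixed, under Assumptions~\ref{a:design} and~\ref{a:mom}.
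\begin{enumerate}[(a)]
\item For every sequence of ranges, $\rmse\asymp_p\delta_n$.
\item If $\gamma<\gamma_c$, or if $R-\rhomax\to+\infty$, then
\[
\sup_x\big|\P(\hat\tau-\tau\le x\rmse)-\Phi(x)\big|=o_p(1).
\]
\item If $\gamma\ge\gamma_c$ and $R-\rhomax$ is bounded above, then $\cK_n\asymp_p1$. In particular, no centering and scaling makes $\hat\tau$ asymptotically Gaussian.
\end{enumerate}
\end{theorem}

Up to passing to subsequences, (b) and (c) cover all cases. For unlimited range the theorem gives
\[
\rmse\asymp_pn^{-\min(1/2,\,\theta)},\qquad\text{where }\ \theta=\frac{\log\gamma}{2\log\gamma_c},
\]
with normality exactly when $\theta>1/2$. At $\gamma=\gamma_c$ the estimator has the usual rate and is nevertheless not Gaussian.

If $\rhomax\le t$, the estimator is Gaussian at the rate $n^{-1/2}$ for every $\gamma<1$. Between these two situations lies a third. Take $\gamma>\gamma_c$ and $\rhomax=\lfloor xR\rfloor$, with $x<1$ fixed and close to one. Then the error is polynomially larger than $n^{-1/2}$, but the limit is still Gaussian. Within the shell model on these networks, this answers Chin's question about slower rates.

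Finally, take $\rhomax=\infty$ and $h=\lfloor\log\log n\rfloor$ in Proposition~\ref{prop:main}(b). Switching the treatment of one suitable unit changes $n^{1-o(1)}$ outcomes by at least $n^{-\theta-o(1)}$ each. If $\gamma>\gamma_c^2$, then $\theta<1$, and the sum of these changes diverges even after $o(n^{1/3})$ of them are discarded. Approximate local interference, read uniformly over units, therefore fails for $\gamma>\gamma_c^2$. Normality persists up to $\gamma_c$ and no further.

\section{Thresholds for general dissipating interference}\label{sec:general}

We now keep only the bounds that the shell model places on pairwise effects. In this section $\rhomax=\infty$.

\begin{definition}
For a nonnegative matrix $A$ with zero diagonal, $\cY(A)$ is the class of potential outcomes that satisfy Assumption~\ref{a:mom} and have the following property: for all $j\ne i$ and all $\mathbf w$, switching $w_j$ changes $Y_i(\mathbf w)$ by at most $2A_{ij}$.
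\end{definition}

With the shell weights, this class contains the shell model and allows interactions of every order. We also consider the smaller \emph{ball weights}, obtained by replacing $S_i$ with $B_i$ in \eqref{eq:A}. Up to a constant factor, they bound the pairwise effects in the model that uses the treated proportion within distance $r$ in place of $Z_{r,i}$.

Let $\wass$ be the Wasserstein distance. We call $\hat\tau$ \emph{root-$n$ normal} over a class if
\[
\sup\sqrt n\rmse=O(1)\qquad\text{and}\qquad
\sup\wass\big(\sqrt n(\hat\tau-\tau),\,N(0,n\rmse^2)\big)=o(1),
\]
where the suprema run over the class. On a random network we read these as $O_p(1)$ and $o_p(1)$. The Gaussian may be degenerate, since the class includes constant outcomes.

\begin{theorem}\label{thm:class}
Let $G\sim\cG(n,\lambda/n)$ with $\lambda>1$ fixed, and let Assumption~\ref{a:design} hold.
\begin{enumerate}[(a)]
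\item For the shell weights with $\gamma<\gamma_c$, and for the ball weights with any $\gamma<1$, the estimator $\hat\tau$ is root-$n$ normal over $\cY(A)$.
\item For the shell weights with any $\gamma<1$,
\[
\inf_{\check\tau}\ \sup_{\cY(A)}\ \big(\E[(\check\tau-\tau)^2]\big)^{1/2}\asymp_pn^{-\min(1/2,\,\theta)}.
\]
The infimum is over all functions of the network, the treatments and the observed outcomes. The difference in means attains this order.
\end{enumerate}
\end{theorem}

Part (a) might suggest that normalizing by balls is enough to restore normality on any sparse network. It is not.

\begin{theorem}\label{thm:degree}
Let Assumption~\ref{a:design} hold and fix $\Delta\ge3$. Put $\gamma_*=(\Delta-1)^{-1/2}$ for the shell weights and $\gamma_*=(\Delta-1)^{-1/4}$ for the ball weights.
\begin{enumerate}[(a)]
\item If $\gamma<\gamma_*$, then $\hat\tau$ is root-$n$ normal over $\cY(A)$, uniformly over networks of maximal degree at most $\Delta$.
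\item If $\gamma>\gamma_*$, then there are connected networks of maximal degree $\Delta$ with $n\to\infty$, and outcomes in $\cY(A)$, such that $\rmse\ge n^{-1/2+c}$ and $(\hat\tau-\tau)/\rmse$ has a nondegenerate, non-Gaussian limit law. The outcomes take values in $[0,1]$ and are nondecreasing in every treatment.
\end{enumerate}
\end{theorem}

\section{Variance estimation}\label{sec:var}

\citet{chin} measures the additional variance from interference by the limit $\sigma_\tau^2$ of $n\var(\bar Y^{(1)}-\bar Y^{(0)})$, where $\bar Y^{(w)}=n^{-1}\sum_iY_i^{(w)}$. In the shell model this variance equals $\pi(1-\pi)\|b\|^2/n$. By Proposition~\ref{prop:main}, with unlimited range it is $O_p(1)$ for $\gamma\le\gamma_c$, and it has order $n^{1-2\theta}$ for $\gamma>\gamma_c$. In the second case, intervals of the usual length almost never cover.

\begin{corollary}\label{cor:cover}
In the setting of Theorem~\ref{thm:main}, let $\rhomax=\infty$ and $\gamma>\gamma_c$. Then $\P(|\hat\tau-\tau|\le xn^{-1/2})=o_p(1)$ for every fixed $x$. In particular, the coverage of the Wald interval based on the Neyman variance estimator tends to zero in probability, at any fixed nominal level.
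\end{corollary}

The corollary also applies to the adjusted interval in Section~5 of \citet{chin}. As printed there, the adjustment is $\bar Y_1^2+\bar Y_0^2-2\bar Y_1\bar Y_0-\hat\tau^2$, where $\bar Y_1$ and $\bar Y_0$ are the sample means of the two arms. This is identically zero, because $\hat\tau=\bar Y_1-\bar Y_0$.

\section{Numerical values and earlier simulations}\label{sec:num}

Table~\ref{tab} evaluates the thresholds. At mean degree ten, halving the effect at each step is already too slow a decay.

\begin{table}[ht]
\centering
\begin{tabular}{rcccc}
\toprule
$\lambda$ & $\mu$ & $\gamma_c^2$ & $\gamma_c$ & $\theta$ at $\gamma=0.9$\\
\midrule
2 & 0.41 & 0.68 & 0.82 & 0.27\\
5 & 0.035 & 0.34 & 0.58 & 0.10\\
10 & 0.00045 & 0.17 & 0.41 & 0.06\\
\bottomrule
\end{tabular}
\caption{The shell model with unlimited range. Approximate local interference fails above $\gamma_c^2$. From $\gamma_c$ on, normality fails and the error has order $n^{-\theta}$.}
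\label{tab}
\end{table}

Chin's five networks have average distances between $2.2$ and $2.9$ and diameters between $6$ and $9$. He finds no systematic departure from normality when $\rhomax=2$, which is below the typical distance. The systematic departures all occur when $\rhomax=6$ and $\gamma\ge0.9$. This is the qualitative pattern of Theorem~\ref{thm:main}. Lemma~\ref{lem:crit} suggests that the ratio $\|b\|_\infty/\Sigma$ is what separates the five networks. They are not Erd\H{o}s--R\'enyi graphs, however, and we have not computed this ratio for them.

\section{Discussion}\label{sec:disc}

We have shown that sparsity of the network and geometric decay of peer effects do not together justify a normal approximation, and we have found the exact decay rate that does on a sparse random network. Bounds on degrees, or on the interference that each unit receives, miss the problem. For a proposed set of weights, the vector $b$ can be computed by breadth-first search before the experiment is run.

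Several questions remain. We have not identified the subsequential limit laws in Theorem~\ref{thm:main}(c). Theorem~\ref{thm:degree} leaves out the endpoint $\gamma=\gamma_*$. The lower bound in Theorem~\ref{thm:class}(b) is for the class $\cY(A)$, and an analyst who knows that the shell model holds exactly can do better. Finally, for random networks with other degree distributions, we expect the threshold to depend on the frequency of degrees one and two, since these control the depth of the periphery.

\begin{thebibliography}{99}\small
\bibitem[Acemoglu et~al.(2012)]{acemoglu} D.~Acemoglu, V.~Carvalho, A.~Ozdaglar, and A.~Tahbaz-Salehi. The network origins of aggregate fluctuations. \emph{Econometrica} 80, 2012.
\bibitem[Aldaz(2019)]{aldaz} J.~M. Aldaz. Boundedness of averaging operators on geometrically doubling metric spaces. \emph{Ann. Acad. Sci. Fenn. Math.} 44, 2019.
\bibitem[Barbour and Utev(2004)]{barbour} A.~D. Barbour and S.~Utev. Approximating the Reed--Frost epidemic process. \emph{Stochastic Process. Appl.} 113, 2004.
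\bibitem[Bollob\'as and Fernandez de~la Vega(1982)]{bollobas} B.~Bollob\'as and W.~Fernandez de~la Vega. The diameter of random regular graphs. \emph{Combinatorica} 2, 1982.
\bibitem[Chin(2018)]{chin} A.~Chin. Central limit theorems via Stein's method for randomized experiments under interference. arXiv:1804.03105, 2018.
\bibitem[Cox(1958)]{cox} D.~R. Cox. \emph{Planning of Experiments}. Wiley, 1958.
\bibitem[Ding et~al.(2014)]{dlp} J.~Ding, E.~Lubetzky, and Y.~Peres. Anatomy of the giant component: the strictly supercritical regime. \emph{European J. Combin.} 35, 2014.
\bibitem[Fernholz and Ramachandran(2007)]{fernholz} D.~Fernholz and V.~Ramachandran. The diameter of sparse random graphs. \emph{Random Structures Algorithms} 31, 2007.
\bibitem[Hall and Heyde(1980)]{hall} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Janisch and Leh\'ericy(2022)]{janisch} M.~Janisch and T.~Leh\'ericy. Berry--Esseen-type estimates for random variables with a sparse dependency graph. arXiv:2212.02590, 2022.
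\bibitem[Janson(1988)]{janson} S.~Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16, 1988.
\bibitem[Kandiros et~al.(2026)]{kandiros} V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem[Kojevnikov et~al.(2021)]{kms} D.~Kojevnikov, V.~Marmer, and K.~Song. Limit theorems for network dependent random variables. \emph{J. Econometrics} 222, 2021.
\bibitem[Leung(2022)]{leung} M.~P. Leung. Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 2022.
\bibitem[Li and Lunde(2026)]{lilunde} W.~Li and R.~Lunde. Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630, 2026.
\bibitem[Li and Wager(2022)]{liwager} S.~Li and S.~Wager. Random graph asymptotics for treatment effect estimation under network interference. \emph{Ann. Statist.} 50, 2022.
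\bibitem[Ney and Vidyashankar(2003)]{ney} P.~Ney and A.~Vidyashankar. Harmonic moments and large deviation rates for supercritical branching processes. \emph{Ann. Appl. Probab.} 13, 2003.
\bibitem[Park and Wager(2026)]{parkwager} B.~Park and S.~Wager. Treatment effect estimation under convergent network interference. arXiv:2603.25032, 2026.
\bibitem[Pittel(1990)]{pittel} B.~Pittel. On tree census and the giant component in sparse random graphs. \emph{Random Structures Algorithms} 1, 1990.
\bibitem[Riordan and Wormald(2010)]{riordan} O.~Riordan and N.~Wormald. The diameter of sparse random graphs. \emph{Combin. Probab. Comput.} 19, 2010.
\bibitem[Rogozin(1961)]{rogozin} B.~A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 1961.
\bibitem[Ross(2011)]{ross} N.~Ross. Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 2011.
\bibitem[S\"avje et~al.(2021)]{savje} F.~S\"avje, P.~M. Aronow, and M.~G. Hudgens. Average treatment effects in the presence of unknown interference. \emph{Ann. Statist.} 49, 2021.
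\bibitem[van~den Esker et~al.(2008)]{esker} H.~van~den Esker, R.~van~der Hofstad, and G.~Hooghiemstra. Universality for the distance in finite variance random graphs. \emph{J. Stat. Phys.} 133, 2008. Extended version: arXiv:math/0605414.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Throughout the appendix $n$ is large.

\subsection{Proof of Lemma~\ref{lem:crit}}

We first remove the random denominators. Put $y_i^{(w)}=\E Y_i^{(w)}$ and $\bar y_w=n^{-1}\sum_iy_i^{(w)}$, and define
\[
L_1=\sum_i\frac{W_i}{\pi}(Y_i^{(1)}-\bar y_1),\qquad
L_0=\sum_i\frac{1-W_i}{1-\pi}(Y_i^{(0)}-\bar y_0),\qquad L=L_1-L_0.
\]

\begin{lemma}\label{lem:lin}
Let $b$ be the vector of column sums of $A$. Uniformly over $\cY(A)$,
\[
\|L\|_{L^2}\le C\Sigma,\qquad \|n(\hat\tau-\tau)-L\|_{L^2}\le Cn^{-1/3}\Sigma.
\]
\end{lemma}

\begin{proof}
Each $L_w$ has mean zero, since $W_i$ is independent of $Y_i^{(w)}$. Switching $W_j$ changes $L_w$ by at most $C(1+M_j+b_j)$. The Efron--Stein inequality gives $\|L_w\|_{L^2}\le C\Sigma$. If neither arm is empty, then
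\[
n(\hat\tau-\tau)=\frac{n\pi}{N_1}L_1-\frac{n(1-\pi)}{N_0}L_0.
\]
Both ratios are $1+O(n^{-1/3})$ when $|N_1-n\pi|\le n^{2/3}$. The complementary event has probability at most $2\exp(-2n^{1/3})$, and both $L$ and $n(\hat\tau-\tau)$ are bounded by a fixed power of $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Let $\xi_i=W_i-\pi$ and $v=\pi(1-\pi)$. In the shell model $Y_i^{(w)}=y_i^{(w)}+(1+w)(A\xi)_i$. Substitution gives
\begin{equation}\label{eq:L}
L=(a+b)^\top\xi+\xi^\top Q\xi,\qquad
a_i=\frac{y_i^{(1)}-\bar y_1}{\pi}+\frac{y_i^{(0)}-\bar y_0}{1-\pi},
\end{equation}
where $Q$ is the strictly lower triangular part of $(\frac2\pi+\frac1{1-\pi})(A+A^\top)$. By Assumption~\ref{a:mom}, $\|a\|=O(\sqrt n)$ and $\|a\|_\infty=O(n^{1/4})$. The rows of $A$ have bounded sums, and at least $cn$ of them contain an entry of size at least $c\gamma$. So the Frobenius norm satisfies $\|Q\|_F^2\asymp n$, and
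\[
\var L=v\|a+b\|^2+v^2\|Q\|_F^2\asymp\Sigma^2.
\]
Lemma~\ref{lem:lin} now gives $n\rmse=(1+o(1))(\var L)^{1/2}\asymp\Sigma$. Since all entries are nonnegative, the Schur test gives
\[
\|Q\|_{\mathrm{op}}\le C\|A\|_{\mathrm{op}}\le C\|b\|_\infty^{1/2}=o(\Sigma).
\]

Suppose that $\|b\|_\infty=o(\Sigma)$. The variables $\xi_j(a+b+Q\xi)_j$ are martingale differences with sum $L$. Their conditional variances add up to $v\|a+b+Q\xi\|^2$. This quantity has mean $\var L$ and variance at most
\[
C\big(\|Q^\top(a+b)\|^2+\|Q^\top Q\|_F^2\big)\le C\|Q\|_{\mathrm{op}}^2\Sigma^2=o(\Sigma^4).
\]
The fourth moments of the differences add up to at most
\[
C\sum_j\Big((a_j+b_j)^2+\sum_kQ_{jk}^2\Big)^2\le C\big(\|a+b\|_\infty^2+\|Q\|_{\mathrm{op}}^2\big)\Sigma^2=o(\Sigma^4).
\]
The martingale central limit theorem \citep[Corollary 3.1]{hall} and Lemma~\ref{lem:lin} give the Gaussian limit.

Suppose instead that $b_j\ge c\Sigma$ for some $j=j(n)$. The terms of $\xi^\top Q\xi$ that contain $\xi_j$ have total variance at most $2\|Q\|_{\mathrm{op}}^2=o(\Sigma^2)$. Hence every subsequence has a further subsequence along which $n(\hat\tau-\tau)/\Sigma$ converges in law to $c'(W-\pi)+X$. Here $c'>0$, the variable $W$ is Bernoulli$(\pi)$, and $X$ is independent of $W$. This limit is nondegenerate, and by Cram\'er's decomposition theorem it is not Gaussian. By the convergence of types theorem, $\cK_n$ cannot tend to zero along any subsequence.
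\end{proof}

\subsection{Lemmas on shell sizes}

Fix a unit $i$ of $G\sim\cG(n,\lambda/n)$. Write $s_r=|S_i(r)|$ and $u_r=n-|B_i(r)|$, and let $\cF_r$ be generated by the shells up to radius $r$. Given $\cF_r$,
\[
s_{r+1}\sim\operatorname{Bin}(u_r,p_r),\qquad p_r=1-(1-\lambda/n)^{s_r},\qquad
1-e^{-\lambda s_r/n}\le p_r\le\lambda s_r/n.
\]
Let $f(s)=1/s$ for $s\ge1$, and let $f(0)=0$.

\begin{lemma}\label{lem:exp}
For all $r\ge0$, $\EG\exp(c\lambda^{-r}|B_i(r)|)\le C$.
\end{lemma}

\begin{proof}
For $x\ge0$ we have $\EG[e^{xs_k}\mid\cF_{k-1}]\le\exp(\lambda xe^xs_{k-1})$. Put $x_r=c\lambda^{-r}$ and $x_{k-1}=\lambda x_ke^{x_k}$, so that $x_k=c\lambda^{-k}\exp(x_{k+1}+\dots+x_r)$. If $e^{2c/(\lambda-1)}\le2$, downward induction gives $x_k\le2c\lambda^{-k}$. Thus $\EG\exp(c\lambda^{-r}s_r)\le e^{2c}$ for all $r$. Now $\lambda^{-r}|B_i(r)|$ is a combination of the variables $\lambda^{-k}s_k$, $k\le r$, with total weight at most $\lambda/(\lambda-1)$. Jensen's inequality gives the claim with a smaller $c$.
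\end{proof}

Fix $\kappa$ with $\max(1,\gamma\lambda)<\kappa<\lambda$. For a constant $\varepsilon>0$ chosen in the next proof, let $T=T_i$ be the first $r$ with $|B_i(r)|>\varepsilon n$. Set $T=\infty$ if there is no such $r$.

\begin{lemma}[Growing shells]\label{lem:early}
For all $r\ge0$, $\EG[f(s_r)\one\{r\le T\}]\le C\kappa^{-r}$.
\end{lemma}

\begin{proof}
First, $\mu<1/\lambda$. Indeed, $ze^{-z}$ increases on $(0,1)$, and $\lambda^{-1}e^{-1/\lambda}>\lambda e^{-\lambda}$ because $\lambda-1/\lambda>2\log\lambda$. For $\nu\in(\kappa,\lambda)$, let $x\in(0,1)$ solve $x=e^{-\nu(1-x)}$. As $\nu\uparrow\lambda$ we have $\lambda x\to\mu$, so we can fix $\nu$ with $\lambda x<1/\lambda$. Choose $\varepsilon$ so small that
\begin{equation}\label{eq:nu}
(u_r-1)p_r\ge\nu s_r\qquad\text{on }\{r<T\}.
\end{equation}

For integers $s\ge0$ we have $f(s)\le\frac1{s+1}+\frac3{(s+1)(s+2)}$. Under $\operatorname{Bin}(u,p)$, the two terms on the right have means at most $1/(up)$ and $3/(up)^2$. Let $g(s)=sx^s$. On $\{r<T,\ s_r=s\ge1\}$ we obtain
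\begin{align*}
\EG[f(s_{r+1})\mid\cF_r]&\le\frac1{\nu s}+\frac3{(\nu s)^2},\\
\EG[g(s_{r+1})\mid\cF_r]&=u_rp_rx\,\big(1-p_r(1-x)\big)^{u_r-1}\le\lambda x\,se^{-\nu s(1-x)}\le g(s)/\lambda.
\end{align*}
The first bound is at most $f(s)/\kappa$ for all but finitely many $s$. Since $1/\lambda<1/\kappa$, a large multiple of $g$ absorbs the exceptions. That is, for a large constant $C_0$, the function $\phi=f+C_0g$ satisfies
\[
\EG[\phi(s_{r+1})\mid\cF_r]\le\phi(s_r)/\kappa\qquad\text{on }\{r<T\}.
\]
This also holds when $s_r=0$. Iterating gives $\EG[\phi(s_r)\one\{r\le T\}]\le\phi(1)\kappa^{-r}$.
\end{proof}

\begin{lemma}[Shrinking shells are not too small]\label{lem:late}
For all $r\ge0$,
\[
\EG[f(s_r)\one\{T\le r\}]\le C\min(1,\mu^{R-r})+Cn^{-2}.
\]
\end{lemma}

\begin{proof}
We first show that, outside an event of probability $O(n^{-2})$,
\begin{equation}\label{eq:good}
s_T\ge c_0n\ \text{ if }T<\infty,\qquad\text{and}\qquad u_k\ge qn-n^{2/3}\ \text{ for all }k.
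\end{equation}
On $\{k\le T<\infty\}$ we have $f(s_k)\ge1/n$. So Lemma~\ref{lem:early} gives $\PG(C\log n\le T<\infty)=O(n^{-2})$ for large $C$. By \eqref{eq:nu}, Chernoff's bound and a union bound, outside an event of probability $ne^{-c\sqrt n}$ we have $s_{k+1}\ge\kappa s_k$ whenever $k<T$ and $s_k\ge\sqrt n$. Outside these events, $T<\infty$ implies
\[
\varepsilon n<\sum_{k\le T}s_k\le C\sqrt n\log n+\frac{\kappa}{\kappa-1}s_T.
\]
This proves the first part of \eqref{eq:good}, for any small enough $c_0$.

For the second part, let $z=\lfloor(1-q)n+n^{2/3}\rfloor$ and explore the component of $i$ one vertex at a time. If it has more than $z$ vertices, then the first $z$ steps discover at least $z$ new ones. This has probability at most
\[
\PG\big(\operatorname{Bin}(n-1,1-(1-\lambda/n)^z)\ge z\big).
\]
The concave function $1-e^{-\lambda y}$ has a fixed point at $1-q$, with slope $\mu<1$ there. So the binomial mean is at most $z-cn^{2/3}$, and Hoeffding's inequality proves \eqref{eq:good}.

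Next we follow the chain from time $T<\infty$. Put
\[
a_l=c_0n\mu^l,\qquad \eta_l=\frac{n^{-1/3}}q+\frac{\lambda a_l}n+a_l^{-1/3},\qquad
y_l=a_l\prod_{l'<l}(1-\eta_{l'}).
\]
Take $c_0$ small and a constant $a_*$ large. If $a_k\ge a_*$, then $k=O(\log n)$ and $\sum_{l<k}\eta_l\le1/2$. Thus $a_l/2\le y_l\le a_l$ for $l\le k$. Suppose that $l<k$, that $s_{T+l}\ge y_l$, and that $u_{T+l}\ge qn-n^{2/3}$. Then the conditional mean of $s_{T+l+1}$ is at least
\[
\mu y_l(1-n^{-1/3}/q)(1-\lambda a_l/n).
\]
By Chernoff's bound, $s_{T+l+1}<y_{l+1}$ has conditional probability at most $\exp(-ca_l^{1/3})\le C/a_l$. These bounds sum over $l<k$ to at most $C/a_k$. If none of these failures occurs and \eqref{eq:good} holds, then $s_{T+k}\ge a_k/2$. Since $f\le1$,
\[
\EG\big[f(s_{T+k})\one\{\eqref{eq:good}\text{ holds}\}\mid\cF_T\big]\le C/a_k\qquad\text{on }\{T<\infty\}.
\]
The same bound is trivial if $a_k<a_*$. Taking $k=r-T$ gives
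\[
\EG[f(s_r)\one\{T\le r\}]\le Cn^{-1}\mu^{-r}\,\EG\mu^T+Cn^{-2}.
\]
By Lemma~\ref{lem:exp}, $\PG(T\le k)\le C\exp(-c\lambda^{t-k})$. Hence $\EG\mu^T\le\sum_k\mu^k\PG(T\le k)\le C\mu^t$. The lemma follows from $n^{-1}\mu^t=\mu^R$ and $f\le1$.
\end{proof}

\begin{lemma}[Shrinking shells are not too large]\label{lem:small}
Let $h\to\infty$ be integers, and let $r=r(n)$ be an integer with $\lceil t\rceil+h\le r\le R$. Then $\PG(i\in\cC,\ s_r>e^{Ch}\mu^{r-R})\to0$.
\end{lemma}

\begin{proof}
Let $r_0=\lceil t\rceil+h$ and $\mu_1=(1+\mu)/2$. By Lemma~\ref{lem:known}(a), it suffices to work on the event $\mathcal E$ that $i\in\cC$ and $n-|\cC|\le qn+n^{2/3}$. On this event,
\begin{equation}\label{eq:u}
u_l\le qn+n^{2/3}+\sum_{k>l}s_k\qquad\text{for all }l.
\end{equation}
By Lemma~\ref{lem:known}(b), $\EG\sum_{k>r_0}s_k=o(n)$. So the event $\mathcal H=\{\lambda u_{r_0}/n\le\mu_1\}$, which lies in $\cF_{r_0}$, satisfies $\PG(\mathcal E\setminus\mathcal H)\to0$.

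Since $u_l$ is nonincreasing, $\EG[s_{r_0+k}\one_{\mathcal H}]\le n\mu_1^k$. Therefore $X=n^{-1}\sum_{k\ge1}ks_{r_0+k}$ satisfies $\PG(\mathcal H,\ X>h)\le C/h$. On $\mathcal E\cap\{X\le h\}$, inequality \eqref{eq:u} gives
\[
\Pi_r:=\prod_{l=r_0}^{r-1}\frac{\lambda u_l}n\le\mu^{r-r_0}\exp\Big(\frac{Rn^{-1/3}+X}q\Big)\le e^{Ch}\mu^{r-t}.
\]
Finally, $(s_l/\Pi_l)_{l\ge r_0}$ is a nonnegative supermartingale, with the convention $0/0=0$, and its initial value is at most $n$. So $s_r\le hn\Pi_r$ with probability at least $1-1/h$. Since $n\mu^{r-t}=\mu^{r-R}$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}[Proof of part (a)]
Call the entry $A_{ij}$ \emph{early} if $d(i,j)<T_i$ and \emph{late} otherwise.

Fix $r\ge1$. Put $x_i=f(|S_i(r)|)\one\{r<T_i\}$ and $z_j=\sum_{i\in S_j(r)}x_i$. The early entries at distance $r$ have column sums at most $\gamma^rz_j$. We have
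\[
z_j\le|S_j(r)|,\qquad z_j^2\le|S_j(r)|\sum_{i\in S_j(r)}x_i^2,\qquad
\sum_j\sum_{i\in S_j(r)}x_i^2=\sum_ix_i.
\]
Use the first bound when $|S_j(r)|>C_1r\lambda^r$, and the second otherwise. For large $C_1$, Lemma~\ref{lem:exp} gives $\EG[s_r^2\one\{s_r>C_1r\lambda^r\}]\le C$. With Lemma~\ref{lem:early} and $\kappa>\gamma\lambda$, we obtain
\[
\EG\|z\|^2\le Cn\big(1+r(\lambda/\kappa)^r\big)\le Cn\gamma^{-r}.
\]
Consequently,
\begin{equation}\label{eq:early}
\EG\|\gamma^rz\|\le C\gamma^{r/2}\sqrt n.
\end{equation}
Summing over $r$, the early entries contribute $O_p(\sqrt n)$ to $\|b\|$ and $o_p(\sqrt n)$ to $\|\bfar\|$. They also contribute $o_p(\sqrt n)$ to $\|b\|_\infty$. Indeed, with high probability the entries at distance at most $k_n$ have column sums at most $(1+\log n)^{k_n}=n^{o(1)}$.

Let $b^{\mathrm{late}}$ be the column sums of the late entries. The entries of row $i$ at distance $r\le\rhomax$ form a vector with Euclidean norm $\gamma^rf(|S_i(r)|)^{1/2}$ and maximum $\gamma^rf(|S_i(r)|)$. The triangle inequality, Jensen's inequality and Lemma~\ref{lem:late} give
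\begin{align*}
\EG\|b^{\mathrm{late}}\|&\le C+Cn\sum_{r\le\rhomax}\gamma^r\min(1,\mu^{R-r})^{1/2},\\
\EG\|b^{\mathrm{late}}\|_\infty&\le C+Cn\sum_{r\le\rhomax}\gamma^r\min(1,\mu^{R-r}).
\end{align*}
If $\gamma>\sqrt\mu$, the terms of both sums increase geometrically up to $R$ and decrease geometrically afterwards. The sums are then $O(\gamma^\rho m^{-1/2})$ and $O(\gamma^\rho m^{-1})$. If $\gamma\le\sqrt\mu$, both sums are $O(R\mu^{R/2})$. This is $o(n^{-1/2})$, because $\sqrt\mu<\gamma_c$.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $r=\lfloor\rho\rfloor-3h$ and $H=\lceil r-t\rceil+h$. Then $\lceil t\rceil+h\le r\le\rho$ and $n\mu^H\ge m\mu^{1-2h}$. Call a pendant tree \emph{tall} if its height is at least $H$.

Generation $H$ of a Poisson$(\mu)$ Galton--Watson tree has mean $\mu^H$ and second moment at most $C\mu^H$. So it is nonempty with probability at least $c\mu^H$. In the model of Lemma~\ref{lem:known}(c), given a core with at least $cn$ vertices, the number of tall trees is binomial with mean at least $cm\mu^{-2h}$. It follows that, with high probability, $|\cC_2|\ge cn$ and $\cC$ has at least $2hm$ tall trees.

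Call $v\in\cC_2$ \emph{typical} if $|d(i,v)-t|\le h$ for at least three quarters of the units $i\in\cC_2$. Shortest paths between core vertices stay in the core, so this property is determined by the core. By Lemma~\ref{lem:known}(b), the proportion of core vertices that are not typical is $o_p(1)$.

Permuting the pendant trees among the core vertices is a bijection on the labeled graphs with a given core, and it preserves the number of edges. So, given the core and the number of tall trees, their roots form a uniformly random subset of $\cC_2$. By Markov's inequality, with high probability at least $hm$ tall trees have a typical root. By Lemma~\ref{lem:small} and Markov's inequality, with high probability at least three quarters of the units $i\in\cC_2$ satisfy $|S_i(r)|\le e^{Ch}m$.

Now take a tall tree with a typical root $v$, and fix a path of length $H$ that descends from $v$. At least half of the units $i\in\cC_2$ satisfy both $|d(i,v)-t|\le h$ and $|S_i(r)|\le e^{Ch}m$. For each such $i$, the depth $r-d(i,v)$ lies in $[0,H]$. The path vertex $j$ at that depth belongs to $S_i(r)$, so
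\[
A_{ij}=\frac{\gamma^r}{|S_i(r)|}\ge e^{-Ch}\gamma^\rho/m.
\]
At most $2h+1$ depths occur. Hence one vertex of the path serves at least $cn/(2h+1)\ge e^{-Ch}n$ units $i$. Different trees give different vertices.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences, we may assume that $\rho-t$ either is bounded above or tends to infinity. In the first case $m\ge cn$, so $n\delta_n\le C\sqrt n\le C\Sigma$. In the second case, Proposition~\ref{prop:main}(b) gives, with high probability,
\[
\|b\|_\infty\ge e^{-Ch}n\gamma^\rho m^{-1},\qquad \|b\|\ge e^{-Ch}n\gamma^\rho m^{-1/2}.
\]
This holds however slowly $h$ grows, and therefore
\begin{equation}\label{eq:lower}
\frac{n\gamma^\rho m^{-1}}{\|b\|_\infty}=O_p(1),\qquad
\frac{n\gamma^\rho m^{-1/2}}{\|b\|}=O_p(1).
\end{equation}
Together with Proposition~\ref{prop:main}(a), this shows that $\Sigma\asymp_pn\delta_n$ in both cases. The degree condition of Lemma~\ref{lem:crit} holds with high probability, so (a) follows.

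Lemma~\ref{lem:crit} holds along every sequence of networks and intercepts that satisfies its conditions, so its conclusions are uniform. Precisely, for each $\eta>0$ there is $\eta'>0$ such that, for large $n$, the following two implications hold. If $\|b\|_\infty\le\eta'\Sigma$, then the distance in (b) is at most $\eta$. If $\|b\|_\infty\ge\eta\Sigma$, then $\cK_n\ge\eta'$. It remains to examine $\|b\|_\infty/\Sigma$.

If $\gamma<\gamma_c$, then $\gamma^\rho m^{-1/2}\le\max(\gamma,\sqrt\mu)^R=o(n^{-1/2})$. If $R-\rhomax\to+\infty$, then $m\to\infty$. In either case Proposition~\ref{prop:main}(a) gives $\|b\|_\infty=o_p(n\delta_n)$, which proves (b).

Under the conditions of (c), we have $\rho=R-O(1)$, $m\asymp1$ and $\delta_n\asymp\gamma^R$. Then \eqref{eq:lower} gives $\|b\|_\infty/\Sigma\asymp_p1$, which proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:class}}

\begin{lemma}\label{lem:trunc}
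Let $A$ be the shell weights or the ball weights, with $b$, $\bfar$ and $\Sigma$ defined accordingly. Uniformly over networks of maximal degree at most $\log n$ and over $\cY(A)$,
\[
\wass\big(\sqrt n(\hat\tau-\tau),\,N(0,n\rmse^2)\big)\le Cn^{-1/2}\big(\|\bfar\|+n^{-1/3}\Sigma\big)+o(1).
\]
\end{lemma}

\begin{proof}
Let $K=\lceil\sqrt{\log n}\,\rceil$. Obtain $Y_i'$ from $Y_i$ by averaging over the treatments outside $B_i(K)$, and let $L'$ be the corresponding version of $L$. The means $\bar y_w$ do not change, and
\[
|Y_i-Y_i'|\le2\sum_{j\notin B_i(K)}A_{ij}\le C\gamma^K.
\]
Switching $W_j$ changes the $i$th term of $L-L'$ by at most $C\gamma^K$. If $i\ne j$, the change is also at most $CA_{ij}$. Use the first bound when $d(i,j)\le k_n$ and the second otherwise. Since $\gamma^K(1+\log n)^{k_n}\to0$, the Efron--Stein inequality gives
\begin{equation}\label{eq:trunc}
\|L-L'\|_{L^2}\le C\|\bfar\|+o(\sqrt n).
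\end{equation}

Write $L'/\sqrt n=\sum_iX_i$, where the $X_i$ are the centered terms, and let $\sigma^2$ be its variance. Joining units at distance at most $2K$ gives a dependency graph for the $X_i$. Its closed neighborhoods have size at most $V=(1+\log n)^{2K}=n^{o(1)}$. Theorem~3.6 of \citet{ross} states that
\[
\wass\Big(\sigma^{-1}\sum_iX_i,\,N(0,1)\Big)\le\frac{V^2}{\sigma^3}\sum_i\E|X_i|^3+\frac{CV^{3/2}}{\sigma^2}\Big(\sum_i\E X_i^4\Big)^{1/2}.
\]
By Assumption~\ref{a:mom}, it follows that $\wass(L'/\sqrt n,N(0,\sigma^2))\le n^{-1/2+o(1)}(\sigma^{-2}+\sigma^{-1})$. This distance is also at most $2\sigma$, so it tends to zero uniformly.

By \eqref{eq:trunc} and Lemma~\ref{lem:lin}, the $L^2$ distance between $\sqrt n(\hat\tau-\tau)$ and $L'/\sqrt n$ obeys the bound in the statement. The same distance bounds $|\sqrt n\rmse-\sigma|$, and the triangle inequality finishes the proof.
\end{proof}

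\begin{proof}[Proof of Theorem~\ref{thm:class}]
For (a), Lemmas~\ref{lem:lin} and~\ref{lem:trunc} reduce the claim to $\|b\|=O_p(\sqrt n)$ and $\|\bfar\|=o_p(\sqrt n)$. For the shell weights with $\gamma<\gamma_c$, both follow from Proposition~\ref{prop:main}(a). The ball weights are smaller than the shell weights, so their early entries are controlled by \eqref{eq:early}. A late ball weight is at most $\gamma^{d(i,j)}/(\varepsilon n)$. The late entries therefore add at most $1/\varepsilon$ to each $b_j$ and at most $\gamma^{k_n}/\varepsilon$ to each $\bfar_j$.

For (b), Lemma~\ref{lem:lin} and Proposition~\ref{prop:main}(a) bound the maximal error of $\hat\tau$ by $O_p(n^{-1/2}+\gamma^R)$, and $\gamma^R=n^{-\theta}$.

For the lower bound, let $j$ maximize $b_j$. Compare the outcomes $Y_i\equiv0$ with the outcomes $Y_i(\mathbf w)=A_{ij}w_iw_j$. Both belong to $\cY(A)$. They produce the same data when $W_j=0$, and their estimands differ by $\pi b_j/n$. So every estimator has mean squared error at least $(1-\pi)(\pi b_j/2n)^2$ under one of them. By \eqref{eq:lower}, this gives the lower bound of order $\gamma^R$.

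Finally, take $Y_i^{(0)}=0$, and draw the $Y_i^{(1)}$ as independent uniform signs that do not depend on the treatments. The posterior variance of $\tau$ is $N_0/n^2$. So the minimax mean squared error is also at least $(1-\pi)/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:degree}}

Write $D=\Delta-1$.

\begin{proof}[Proof of part (a)]
Let $\gamma^rz_j$ be the column sums of the entries at distance $r$. For both kinds of weights, $\sum_jz_j\le n$. For the shell weights, $z_j\le|S_j(r)|\le\Delta D^{r-1}$.

For the ball weights we use a covering argument of the kind used for averaging operators by \citet{aldaz}. Assign each $i\in S_j(r)$ to a vertex of $S_j(\lceil r/2\rceil)$ that lies on a shortest path from $j$ to $i$. Units assigned to the same vertex are within distance $r$ of one another, so their terms $1/|B_i(r)|$ add up to at most one. Hence $z_j\le|S_j(\lceil r/2\rceil)|\le\Delta D^{r/2}$.

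In both cases $\|\gamma^rz\|\le\gamma^r(n\|z\|_\infty)^{1/2}\le C\sqrt n(\gamma/\gamma_*)^r$. Summing over $r$ gives $\|b\|=O(\sqrt n)$ and $\|\bfar\|=o(\sqrt n)$. Lemmas~\ref{lem:lin} and~\ref{lem:trunc} now apply.
\end{proof}

\begin{proof}[Proof of part (b)]
We will construct networks with disjoint sets $I$ and $J$ and a number $a>0$ such that
\begin{equation}\label{eq:IJ}
A_{ij}\ge a\ \text{ on }I\times J,\qquad a|J|\le1,\qquad |I|=n^{1-o(1)},\qquad a|J|^{1/2}\ge n^{-1/2+c},
\end{equation}
and such that either $|J|=1$ or $|J|\to\infty$.

Given these, let $X=(\sum_{j\in J}(W_j-\pi))_+$. Set $Y_i=aW_iX$ for $i\in I$ and $Y_i=0$ otherwise. These outcomes are nondecreasing, lie in $[0,1]$, and belong to $\cY(A)$. We have
\[
\hat\tau-\tau=\frac{a|I|}n\,(UX-\E X),\qquad U=\frac n{|I|N_1}\sum_{i\in I}W_i,
\]
with $U=0$ if an arm is empty. Hoeffding's inequality gives $U\to1$ in $L^4$, and $X/|J|^{1/2}$ is bounded in $L^4$. Thus
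\[
\frac{n(\hat\tau-\tau)}{a|I||J|^{1/2}}=\frac{X-\E X}{|J|^{1/2}}+o_{L^2}(1).
\]
The right side converges in law, together with its second moment. The limit is a two-point law if $|J|=1$, and the centered positive part of a Gaussian if $|J|\to\infty$. With \eqref{eq:IJ}, this proves the claim.

Both constructions start from a $\Delta$-regular graph $G_0$ on $N\to\infty$ vertices with diameter $\ell=(1+o(1))\log_DN$. Such graphs exist by \citet{bollobas}.

\emph{Shell weights.} Subdivide one edge of $G_0$, and attach a path of length $\ell+1$ at the new vertex. Then $n=D^{\ell+o(\ell)}$. An original vertex $i$ is within distance $\ell+1$ of every vertex of the subdivided graph. So $S_i(\ell+2)$ consists of exactly one of the $\ell+1$ added path vertices. Some path vertex $j$ arises in this way for a set $I$ of at least $N/(\ell+1)$ original vertices. Take $J=\{j\}$ and $a=\gamma^{\ell+2}$. Then $a\sqrt n=(\gamma^2D)^{\ell/2}D^{o(\ell)}$, so \eqref{eq:IJ} holds when $\gamma^2D>1$.

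\emph{Ball weights.} Choose a maximal set of edges of $G_0$ with pairwise distances greater than $\sqrt\ell$. By maximality and the degree bound, it has $D^{\ell+o(\ell)}$ members. Subdivide each of them. A shortest path of $G_0$ contains at most $\sqrt\ell+1$ chosen edges, so the subdivided graph has diameter $\ell'=\ell+o(\ell)$. Join each new vertex by an edge to the root of its own complete $D$-ary tree of depth $\ell$. The maximal degree is still $\Delta$.

Let $I$ be the set of leaves of these trees, and let $J$ be the vertex set of $G_0$. Then $|J|=D^{\ell+o(\ell)}$, while $|I|$ and $n$ are both $D^{2\ell+o(\ell)}$. Put $r=\ell+1+\ell'$. For a leaf $i$ whose tree is joined to the new vertex $v$, we have $d(i,v)=\ell+1$. So $B_i(r)$ contains $J$, and it is contained in the union of that tree and $B_v(\ell')$. By the degree bound, $|B_i(r)|=D^{\ell+o(\ell)}$. Take $a=\gamma^r/\max_{i\in I}|B_i(r)|$. The first three conditions of \eqref{eq:IJ} hold, and
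\[
a|J|^{1/2}\sqrt n=\gamma^{2\ell}D^{-\ell+\ell/2+\ell+o(\ell)}=(\gamma^4D)^{\ell/2}D^{o(\ell)}.
\]
So the last condition holds when $\gamma^4D>1$.
\end{proof}

\section{Proof of Corollary~\ref{cor:cover}}

\begin{proof}
Here $\theta<1/2$ and $\Sigma\asymp_pn^{1-\theta}$. By \eqref{eq:L} and Lemma~\ref{lem:lin},
\[
\|n(\hat\tau-\tau)-b^\top\xi\|_{L^2}\le C(\sqrt n+n^{-1/3}\Sigma)=O_p(n^{1-\theta-c}).
\]
Apply Proposition~\ref{prop:main}(b) with $h=\lfloor\log\log n\rfloor$. With high probability, at least $h$ coordinates of $b$ are at least $z=e^{-Ch}n^{1-\theta}=n^{1-\theta-o(1)}$. For each of them, $b_j\xi_j$ puts mass at most $\max(\pi,1-\pi)$ on any interval of length $2z/3$. The Kolmogorov--Rogozin inequality \citep{rogozin} then gives $\P(|b^\top\xi|\le z/3)\le C/\sqrt h$. Both $x\sqrt n$ and the $L^2$ remainder above are $o_p(z)$, so the first claim follows.

When $|N_1-n\pi|\le n^{2/3}$, Assumption~\ref{a:mom} bounds the Neyman variance estimator by $C/n$. This event has probability tending to one, which gives the second claim.
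\end{proof}

\end{document}
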